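# Competitive Convergence Bounds for Staleness-Aware Scheduling in Wireless Multimodal Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The mFedDNP framework of Xie *et al.* trains a multimodal model from cached region-wise gradients and chooses which caches to refresh by bipartite matching. Its convergence bound contains a noise floor and the staleness of whichever schedule is run. We prove bounds with no floor whose leading term involves only the best schedule that knows all future channels. We assume smooth losses, unbiased region gradients with bounded variance, and initially filled caches. The channel sequence is arbitrary, provided that some feasible schedule keeps staleness subpolynomial in the number of rounds. For a strongly convex global loss and a learning rate of order $1/t$, the worst-case mean-square error of the variance-weighted mFedDNP scheduler is asymptotically at most $3+2\sqrt2$ times that of any such schedule. A new randomized scheduler lowers this factor to $2+\sqrt3$. Among non-idling online schedulers, the first constant is optimal for deterministic ones, even with one resource block. The second is optimal for randomized ones when general scheduling constraints are allowed. The same two factors apply to the noise term of a nonconvex bound under bounded gradients.**

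***Index Terms*—Multimodal federated learning, gradient staleness, client scheduling, age of information, competitive analysis**

## I. Introduction

In wireless multimodal federated learning (MFL), only a few clients can transmit in a round, and each may have time to train only part of the model. The mFedDNP framework of Xie *et al.* [1] therefore keeps one cached gradient for every client and model region. The server descends along the average of the caches. In each round it refreshes the feasible set of caches with the largest total squared staleness.

The main result of [1], its Theorem 2 with Corollary 1, bounds the learning error by an initial term, a constant, and the accumulated squared staleness. The constant includes a multiple of the gradient variance that no learning rate removes. The staleness sum is left unevaluated, and the step from this sum to a round-level objective is motivated by independence of the wireless resources across rounds. The bound thus shows neither that the scheduler makes training converge nor how much a better scheduler could gain.

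This paper answers both questions without a statistical channel model. We identify the schedule cost that governs the error, with its exact constant in the strongly convex case. We then determine how well an online scheduler can approximate the minimum of that cost.

### A. Related Works

Descent along cached gradients goes back to incremental aggregated gradient methods [2]. Region-wise caches and their age were analyzed in [3] before [1]. The closest convergence result is that of MIFA [4], which refreshes whole clients. For strongly convex losses, its leading term is linear in the realized mean staleness, up to an unspecified constant. Nonconvex guarantees under arbitrary data heterogeneity appear in [5], [6], and nonstationary availability is treated in [7]. The works [4]–[7] take participation or computing speed as given. They do not compare an online choice of participants with the best choice in hindsight.

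Age-based scheduling for federated learning appears in [11], [12]. In the age-of-information literature, constant-factor guarantees are known for independent and identically distributed (i.i.d.) channels [13], [14]. The closest is that of Talak *et al.* [14], who prove a factor of 4 for a squared-age greedy policy that observes the current channel. For adversarial channels that are hidden at decision time, Banerjee *et al.* [15] give competitive ratios between $\Omega(N)$ and $O(N^2)$ for $N$ users. In our setting, the channel is arbitrary but its current state is observed.

Several of our tools are borrowed. The constant $3+2\sqrt2$, and the Cauchy–Schwarz step that produces it, occur in online load balancing [16]. Caragiannis [17] studied optimality and randomization for that problem. Loads only accumulate, whereas staleness grows by itself and is reset, so a different accounting is needed here. Our randomized lower bound adapts the shrinking-set construction of [18], and our convergence proofs use virtual iterates in the manner of [19].

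Like the analysis in [1], ours treats the gradient of a retained region as unbiased for the corresponding block of the full gradient. This is exact when the other regions are frozen. Removing them from the forward pass creates an additional bias [8]–[10], which we do not cover.

### B. Motivations and Contributions

To justify a scheduler, a convergence bound should be expressed through what the channels allow. Under smoothness, unbiased bounded-variance gradients, and initially filled caches, we obtain the following results.

- We replace the noise floor of [1] by a vanishing term proportional to a cost $\mathcal A_T$, the variance-weighted sum of squared refresh gaps. For a strongly convex global loss and subpolynomial gaps, we find the exact worst-case leading constant, without assuming bounded gradients or locally convex losses.
- On every channel sequence and at every horizon, the variance-weighted policy of [1] has cost at most $3+2\sqrt2\approx5.83$ times the clairvoyant minimum. A new randomized policy achieves $2+\sqrt3\approx3.73$ in expectation.
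- Our main result, Theorem 4, turns these ratios into convergence guarantees whenever some feasible schedule has subpolynomial gaps.
- We prove matching lower bounds. The deterministic one holds in the wireless model of [1]. The randomized one uses general scheduling constraints.

The order of the first result is known for whole-client refreshes [4]. To our knowledge, the competitive guarantees, the randomized policy, and the lower bounds are new.

### C. Organizations

Section II describes the model, and Section III analyzes a fixed schedule. Section IV gives the two policies and the main theorem. Section V presents the lower bounds, and Section VI concludes. Proofs are in the Appendix.

## II. System Model and Learning Mechanism

There are $N$ clients and $M$ modalities, each with $R$ regions. Index the $J=MR$ regions by $j$, and let $P_j$ be the coordinate projection onto region $j$. The loss $F_n$ of client $n$ depends only on the set $\mathcal J_n$ of regions belonging to its modalities. The global loss is $F=\frac1N\sum_nF_n$. We call a pair $i=(n,j)$ with $j\in\mathcal J_n$ an *item*, and write $\mathcal I$ for the set of items.

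### A. Multimodal Federated Learning Mechanism

Round $t\in\{0,\dots,T-1\}$ has three steps.

1) **Scheduling and Pruning**: The server chooses $z_t\in\{0,1\}^{\mathcal I}$. Here $z_{i,t}=1$ means that client $n$ is scheduled and retains region $j$. In the notation of [1], $z_{i,t}=\alpha_{n,t}\beta^{(r)}_{n,m,t}$.

2) **Local Training**: Each scheduled client starts from $w_t$ and takes $I$ stochastic gradient steps of size $\eta_t$ on its retained regions. For each such region, it replaces the cache $G_i$ by the average of the $I$ gradients of that region.

3) **Global Aggregation**: With $\gamma_t=I\eta_t$, the server sets
$$w_{t+1}=w_t-\gamma_t\hat G_t,\qquad \hat G_t=\frac1N\sum_{i\in\mathcal I}G_i.\tag{1}$$

This is the recursion of [1], except for the initialization. Following [4], we fill all caches in round $0$, so that $z_0=\mathbf 1$. The staleness of item $i$ is
$$\tau_{i,0}=0,\qquad \tau_{i,t}=(1-z_{i,t})(\tau_{i,t-1}+1).\tag{2}$$

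### B. Learning Latency Model

For $t\ge1$, the decision $z_t$ must lie in a nonempty set $\mathcal Z_t\subseteq\{0,1\}^{\mathcal I}$. In the orthogonal frequency-division multiple access (OFDMA) model of [1], clients are matched to $K$ resource blocks (RBs). A matched client may retain any admissible pattern of regions that it can train and upload before the deadline. Algorithm 1 of [1] maximizes a sum of item scores over this set by sorting and matching, and it applies to any nonnegative scores.

Our upper bounds hold for arbitrary sets $\mathcal Z_t$, which we call *general constraints*. The *channel sequence* $(\mathcal Z_t)_{t\ge1}$ is fixed in advance. Random channels that are independent of the mini-batches and of the scheduler's randomness are covered by conditioning.

### C. Problem Formulation

An *online* scheduler chooses $z_t$ after seeing $\mathcal Z_1,\dots,\mathcal Z_t$. A *clairvoyant* scheduler knows the whole sequence and $T$. As in [1], schedulers do not use the sampled gradients. A scheduler is *non-idling* if it always chooses a coordinatewise maximal element of $\mathcal Z_t$. We seek an online scheduler whose learning error under (1) is within the smallest possible factor of the clairvoyant error.

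## III. Convergence Analysis

We use the following assumptions.

**Assumption 1.** Each $F_n$ is $L$-smooth, and $\Delta=F(w_0)-\inf F$ is finite.

**Assumption 2.** The global loss $F$ is $\rho$-strongly convex, with minimizer $w^*$. We write $\kappa=L/\rho$.

**Assumption 3.** Order the gradient queries by round, client, and local step. Given all earlier samples, a query of client $n$ at $y$ returns $g$ with $\mathbb Eg=\nabla F_n(y)$ and $\mathbb E\|P_j(g-\nabla F_n(y))\|^2\le\sigma_i^2$ for each item $i=(n,j)$. The bounds $\sigma_i$ are positive.

**Assumption 4.** The gradients $\nabla F_n$ are uniformly bounded.

Assumptions 2 and 4 are never used together. Assumption 2 concerns only $F$, since the loss of a client that lacks a modality cannot be strongly convex in the whole model.

The refreshes of an item divide $\{0,\dots,T-1\}$ into *gaps*, each beginning with a refresh. A gap of length $\ell$ has staleness values $0,\dots,\ell-1$. The cost of a schedule is
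$$\mathcal A_T=\sum_i\sigma_i^2\sum_{\text{gaps of }i}\ell^2=\sum_i\sigma_i^2\sum_{t=0}^{T-1}(2\tau_{i,t}+1).\tag{3}$$

The following quantities enter only lower-order terms. Let $\Theta_T$ be the length of the longest gap, let $\bar\tau_{n,t}=\max_{j\in\mathcal J_n}\tau_{(n,j),t}$, and put
$$\mathcal S_T=\frac1{NT}\sum_{t<T}\sum_n(\bar\tau_{n,t}+1)^2\le\Theta_T^2,\qquad \bar\sigma^2=\max_n\sum_{j\in\mathcal J_n}\sigma_{(n,j)}^2,\qquad V=\frac{\bar\sigma^2}{NI}.$$
Let $\Phi_T^2=\sum_j\max\mathbb E\|P_jg\|^2$, where the maximum is over the queries before round $T$ that retain region $j$. Under Assumptions 3 and 4, $\Phi_T$ is bounded independently of $T$ and of the schedule. For a random vector $X$, write $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$.

The schedule is fixed throughout this section. The first lemma charges all uses of a noisy gradient to the round in which it was computed.

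**Lemma 1.** *Under Assumptions 1 and 3,*
$$\hat G_t=\nabla F(w_t)+b_t+\nu_t+r_t-r_{t+1},\tag{4}$$
*where the terms have the following properties.*

*(a) The vector $\nu_t$ has mean zero given the rounds before $t$, and $\sum_{t<T}\|\nu_t\|_{\mathbb E}^2\le\mathcal A_T/(N^2I)$. Equality holds if the variance bounds are attained.*

*(b) The vector $r_t$ is determined by the rounds before $t$, and $r_0=r_T=0$. Moreover, $\|r_t\|_{\mathbb E}\le\Theta_T\sqrt V$ and $\sum_{t<T}\|r_t\|_{\mathbb E}^2\le VT\mathcal S_T$.*

*(c) $\|b_t\|_{\mathbb E}\le\frac{2L\Phi_T}{N}\sum_n\sum_{s=t-\bar\tau_{n,t}}^{t}\gamma_s$.*

*Proof:* See Appendix A. ∎

This gives a counterpart of [1, Theorem 2] for the same range of learning rates.

**Theorem 1.** *Let Assumptions 1 and 3 hold, let $\eta_t=\eta\le\frac1{2IL}$, and put $\gamma=I\eta$. Then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le\frac{4\Delta}{\gamma T}+\frac{4\gamma L\,\mathcal A_T}{N^2IT}+8\gamma^2L^2(V+4\Phi_T^2)\,\mathcal S_T.\tag{5}$$

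*Proof:* See Appendix B. ∎

The noise term now vanishes with $\gamma$, and squared staleness appears only at order $\gamma^2$.

Under strong convexity, $\mathcal A_T$ determines the worst-case error itself. Let $N_j$ be the number of clients holding region $j$. The *isotropic instance* has losses
$$F_n(w)=\sum_{j\in\mathcal J_n}\frac{\rho N}{2N_j}\|P_jw\|^2$$
and independent additive noise of variance exactly $\sigma_i^2$. Its global loss is $\frac\rho2\|w\|^2$. Assumptions 1 and 2 force $\rho\le LN_j/N$, so this instance satisfies them whenever any problem with the same modality pattern does.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\eta_t=\frac1{\rho I(t+t_0+1)}$ with $t_0\ge\kappa$. Then*
$$(T+t_0)\|w_T-w^*\|_{\mathbb E}\le\frac{\sqrt{\mathcal A_T}}{\rho N\sqrt I}+\mathcal E_T,\tag{6}$$
*where*
$$\mathcal E_T=t_0\|w_0-w^*\|+\frac{\kappa\Theta_T}{\rho}\big(2\Phi_T+\sqrt V\big)\ln\Big(1+\frac T{t_0}\Big).$$
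*On the isotropic instance, the left side of (6) is also at least $\frac{\sqrt{\mathcal A_T}}{\rho N\sqrt I}-\mathcal E_T$.*

*Proof:* See Appendix C. ∎

The next lemma controls $\Phi_T$ without Assumption 4.

**Lemma 2.** *In the setting of Theorem 2, let $Z=\bar\sigma+\max_n\|\nabla F_n(w^*)\|$ and $\chi=1+28\kappa^2\sqrt J\,\Theta_T/t_0$. Then*
$$\Phi_T\le6\sqrt J\,\big(L\|w_0-w^*\|+Z\big)\,\chi^{6\kappa\sqrt J}.\tag{7}$$

*Proof:* See Appendix D. ∎

**Remark 1.** With all other parameters fixed, $\mathcal E_T$ is at most a polynomial in $\Theta_T$ times $\ln(eT)$. Since $\mathcal A_T\ge T\sum_i\sigma_i^2$, the first term of (6) dominates whenever $\Theta_T=T^{o(1)}$. The power of $\chi$ in (7) can be large, but it is at most $e$ if $t_0\ge168\kappa^3J\Theta_T$.

## IV. Problem Transformation and Solution

### A. Problem Transformation

By Section III, the scheduler should minimize $\mathcal A_T$. Define
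$$\mathcal A_T^*=\min\mathcal A_T,\qquad d_T=\min\Theta_T,\tag{8}$$
where each minimum is over all feasible schedules. These numbers do not depend on the scheduler that is run.

Our only condition on the channels will be $d_T=T^{o(1)}$. It permits outages, mobility, and arbitrary dependence between rounds. It also holds almost surely for i.i.d. channels on which every item can be refreshed with positive probability. In that case, attempting the items cyclically gives $d_T=O(\log T)$ by the Borel–Cantelli lemma.

### B. Client Scheduling, Pruning, and Resource Block Allocation

The *greedy policy* chooses
$$z_t\in\arg\max_{z\in\mathcal Z_t}\sum_i\sigma_i^2(\tau_{i,t-1}+1)^2z_i.\tag{9}$$
With a common variance bound, as assumed in [1], this is the policy of [1] on the available modalities.

The *balanced policy* of Algorithm 1 instead spreads refresh probability over the items. It tracks their expected staleness and ignores the outcomes of its earlier draws.

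**Algorithm 1** Balanced Scheduling, Pruning, and RB Allocation

Set $\mu_{i,0}=0$ for every item. In each round $t\ge1$:

1. Observe $\mathcal Z_t$ and set $a_{i,t}=\mu_{i,t-1}+1$.
2. Compute
$$x_t=\arg\min_{x\in\operatorname{conv}\mathcal Z_t}\sum_i\sigma_i^2a_{i,t}^2(1-x_i)^2.\tag{10}$$
3. Draw $z_t\in\mathcal Z_t$ with mean $x_t$, independently of the past.
4. Set $\mu_{i,t}=(1-x_{i,t})a_{i,t}$.

Every drawn decision meets the deadline. Neither policy needs the horizon or any channel statistics.

**Theorem 3.** *Put $C=3+2\sqrt2$ for the greedy policy and $C=2+\sqrt3$ for the balanced policy. For every channel sequence and every $T$,*
$$\mathbb E\,\mathcal A_T\le C\,\mathcal A_T^*.\tag{11}$$
*Moreover, in every round $t<T$,*
$$\sum_i\sigma_i^2(\mathbb E\tau_{i,t})^2\le16\,d_T^2\sum_i\sigma_i^2.\tag{12}$$

*Proof:* See Appendix E. ∎

For the greedy policy with equal variance bounds, (12) bounds the squared-staleness sum left unevaluated in [1] by $16NMR\,d_T^2$ in every round.

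**Remark 2.** Problem (10) is a convex quadratic program. The Frank–Wolfe method [20] approximates it with one call to the matching routine of [1] per iteration, and returns an explicit mixture for Step 3. If it stops at duality gap $2\varepsilon\sum_i\sigma_i^2$, the proof of (11) gives the constant $(\sqrt{1/2+\varepsilon}+\sqrt{3/2+\varepsilon})^2$. The theorems refer to the exact solution.

### C. Convergence Guarantee

We can now state the main result. Asymptotic notation refers to $T\to\infty$ with the problem parameters fixed.

**Theorem 4.** *Let Assumptions 1 and 3 hold, and fix any channel sequence with $d_T=T^{o(1)}$. Run the greedy policy, with $C=3+2\sqrt2$, or the balanced policy, with $C=2+\sqrt3$.*

*(a) Under Assumption 2 and the learning rate of Theorem 2,*
$$\mathbb E\|w_T-w^*\|^2\le\big(C+T^{-1/2+o(1)}\big)\frac{\mathcal A_T^*}{\rho^2N^2IT^2}.\tag{13}$$

*(b) With the same learning rate on the isotropic instance, every clairvoyant schedule with $\Theta_T=T^{o(1)}$ satisfies*
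$$\mathbb E\|w_T-w^*\|^2\ge\big(1-o(1)\big)\frac{\mathcal A_T^*}{\rho^2N^2IT^2}.\tag{14}$$

*(c) Under Assumption 4 and the learning rate of Theorem 1, with no convexity assumed,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le\frac{4\Delta}{\gamma T}+\frac{4C\gamma L\,\mathcal A_T^*}{N^2IT}+\gamma^2T^{o(1)}.\tag{15}$$

*Proof:* See Appendix F. ∎

Since $\mathcal A_T^*\le N\bar\sigma^2d_TT$, the right side of (13) is at most $(C+o(1))\bar\sigma^2d_T/(\rho^2NIT)$. The expected loss gap is at most $L/2$ times this value, so it tends to zero. For $\gamma$ of order $T^{-1/2}$, the right side of (15) also tends to zero, and its last term is negligible.

Together, (13) and (14) limit the value of channel prediction for recursion (1). Among schedules with subpolynomial gaps, perfect knowledge of the future improves the asymptotic worst-case error of the balanced policy by a factor of at most $2+\sqrt3$.

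## V. Worst-Case Results

We report no experiments. This section instead shows that the two constants cannot be lowered.

**Theorem 5.** *Consider either of the following settings, with one region per client and $\sigma_i=1$:*

*(a) deterministic online schedulers in the OFDMA model with $K=1$, and $C=3+2\sqrt2$;*

*(b) randomized online schedulers under general constraints, and $C=2+\sqrt3$.*

*For every $\varepsilon>0$ there are $N$ and $d$ with the following property. For every such scheduler and all large $T$, there are a channel sequence and a feasible schedule $z^\circ$ with gaps at most $d$ such that*
$$\mathbb E\,\mathcal A_T\ge(C-\varepsilon)\,\mathcal A_T(z^\circ).\tag{16}$$
*If the scheduler is non-idling, then on the isotropic instance, with the learning rate of Theorem 2, its mean-square error is at least $C-\varepsilon-o(1)$ times that of $z^\circ$.*

*Proof:* See Appendix G. ∎

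The policy of [1] therefore has the best competitive ratio of any deterministic policy. The balanced policy has a strictly better ratio than all of them, already in the OFDMA model. We do not claim that $2+\sqrt3$ is optimal when the constraints are restricted to OFDMA matchings.

## VI. Conclusion

For smooth losses, unbiased bounded-variance region gradients, and channels that admit subpolynomial staleness, we replaced the schedule-dependent bound of [1] by bounds without a noise floor whose leading term is the clairvoyant optimum. The price of scheduling online is exactly $3+2\sqrt2$ for deterministic policies, and exactly $2+\sqrt3$ for randomized policies under general constraints. These statements compare schedulers for recursion (1), and do not compare it with other learning algorithms. The best randomized constant for OFDMA constraints, and the effect of pruning bias on scheduling, remain open.

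## Appendix

### A. Proof of Lemma 1

Suppose that item $i=(n,j)$ is refreshed in round $s$, using gradients $g_k$ at local iterates $y_{n,s,k}$. Put
$$\xi_{i,s}=\frac1I\sum_{k=0}^{I-1}P_j\big(g_k-\nabla F_n(y_{n,s,k})\big).$$
Errors of different queries are martingale differences, and different regions occupy orthogonal coordinates. Hence the vectors $\xi_{i,s}$ are pairwise orthogonal in mean square. Also $\mathbb E\|\xi_{i,s}\|^2\le\sigma_i^2/I$, with equality when the variance bounds are attained.

Let $\ell_{i,s}$ be the length of the gap that begins with this refresh. Define
$$\nu_t=\frac1N\sum_{i:\,z_{i,t}=1}\ell_{i,t}\,\xi_{i,t},\qquad r_t=\frac1N\sum_i\sum_{s<t:\,z_{i,s}=1}(s+\ell_{i,s}-t)_+\,\xi_{i,s}.$$
Comparing coefficients gives
$$\nu_t+r_t-r_{t+1}=\frac1N\sum_i\xi_{i,t-\tau_{i,t}},$$
which is the noise in $\hat G_t$. The gap lengths are deterministic, so (a) follows from orthogonality and (3).

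Each item contributes at most one nonzero term to $r_t$, with coefficient below $\Theta_T$. Within a gap of length $\ell$, these coefficients are $\ell-1,\dots,1$, which are the nonzero staleness values in reverse order. Thus
$$\sum_t\|r_t\|_{\mathbb E}^2\le\frac1{N^2I}\sum_t\sum_i\sigma_i^2\tau_{i,t}^2\le VT\mathcal S_T.$$
Every gap satisfies $s+\ell_{i,s}\le T$, so $r_T=0$. This proves (b).

Define $b_t$ by (4), and fix a client $n$. Let $Q_s$ project onto its regions whose last refresh up to round $t$ occurred in round $s$, and put $Q_{\le s}=\sum_{s'\le s}Q_{s'}$. The contribution of this client to $Nb_t$ is
$$\sum_{s=t-\bar\tau_{n,t}}^{t}\frac1I\sum_kQ_s\big(\nabla F_n(y_{n,s,k})-\nabla F_n(w_s)\big)+\sum_{s=t-\bar\tau_{n,t}}^{t-1}Q_{\le s}\big(\nabla F_n(w_s)-\nabla F_n(w_{s+1})\big),$$
where terms of the first sum with $Q_s=0$ are omitted. By the definition of $\Phi_T$, both $\|y_{n,s,k}-w_s\|_{\mathbb E}$ and $\|w_{s+1}-w_s\|_{\mathbb E}$ are at most $\gamma_s\Phi_T$. Smoothness and the triangle inequality give (c).

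### B. Proof of Theorem 1

Put $u_t=w_t-\gamma r_t$ and $H_t=\nabla F(w_t)+b_t$. By (4),
$$u_{t+1}=u_t-\gamma(H_t+\nu_t).$$
Since $u_t$ is determined before round $t$, we have $\mathbb E\langle\nabla F(u_t),\nu_t\rangle=0$. Smoothness gives
$$\begin{aligned}\mathbb E[F(u_{t+1})-F(u_t)]&\le-\gamma\,\mathbb E\langle\nabla F(u_t),H_t\rangle+L\gamma^2\big(\|H_t\|_{\mathbb E}^2+\|\nu_t\|_{\mathbb E}^2\big)\\&\le-\frac\gamma2\|\nabla F(u_t)\|_{\mathbb E}^2+\frac\gamma2\|\nabla F(u_t)-H_t\|_{\mathbb E}^2+L\gamma^2\|\nu_t\|_{\mathbb E}^2.\end{aligned}$$
The second line uses the polarization identity and $\gamma L\le\frac12$.

Let $D_t=\gamma L\|r_t\|_{\mathbb E}+\|b_t\|_{\mathbb E}$. Then $\|\nabla F(u_t)-H_t\|_{\mathbb E}\le D_t$ and $\|\nabla F(u_t)\|_{\mathbb E}^2\ge\frac12\|\nabla F(w_t)\|_{\mathbb E}^2-D_t^2$. We obtain the one-round bound
$$\mathbb E[F(u_{t+1})-F(u_t)]\le-\frac\gamma4\|\nabla F(w_t)\|_{\mathbb E}^2+L\gamma^2\|\nu_t\|_{\mathbb E}^2+\gamma D_t^2.\tag{17}$$
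Lemma 1 and Jensen's inequality give $\sum_tD_t^2\le2\gamma^2L^2(V+4\Phi_T^2)T\mathcal S_T$. Summing (17), and using $u_0=w_0$ and Lemma 1(a), proves (5).

### C. Proof of Theorem 2

Put $h_t=t+t_0$, so that $\gamma_t=1/(\rho h_{t+1})$. Let
$$e_t=w_t-w^*,\qquad \psi(v)=\frac1\rho\nabla F(w^*+v)-v.$$
The map $\psi$ is the gradient of a convex $\kappa$-smooth function, and $\psi(0)=0$. Cocoercivity gives $\langle\psi(v),v\rangle\ge\|\psi(v)\|^2/\kappa$. Since $h_t\ge\kappa$, it follows that
$$\|U-\psi(U/h_t)\|\le\|U\|\quad\text{for every }U.\tag{18}$$

Define $U_t=h_te_t-r_t/\rho$. Multiplying (1) by $h_{t+1}$ and using (4) yields
$$U_{t+1}=U_t-\psi(e_t)-\frac{b_t+\nu_t}{\rho}.\tag{19}$$
Replacing $\psi(e_t)$ by $\psi(U_t/h_t)$ changes the right side by at most $\kappa\|r_t\|/(\rho h_t)$. The vector $U_t-\psi(U_t/h_t)$ is determined before round $t$, so it is orthogonal to $\nu_t$ in mean square. By (18),
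$$\|U_{t+1}\|_{\mathbb E}\le\Big(\|U_t\|_{\mathbb E}^2+\frac{\|\nu_t\|_{\mathbb E}^2}{\rho^2}\Big)^{1/2}+\frac{\|b_t\|_{\mathbb E}}\rho+\frac{\kappa\|r_t\|_{\mathbb E}}{\rho h_t}.$$
For nonnegative numbers, $\sqrt{(x+y)^2+v^2}\le x+\sqrt{y^2+v^2}$. Induction therefore gives
$$\|U_T\|_{\mathbb E}\le\|U_0\|+\frac1\rho\Big(\sum_t\|\nu_t\|_{\mathbb E}^2\Big)^{1/2}+\frac1\rho\sum_t\Big(\|b_t\|_{\mathbb E}+\frac{\kappa\|r_t\|_{\mathbb E}}{h_t}\Big).$$

Let $\Lambda=\ln(1+T/t_0)$. Lemma 1 gives
$$\sum_t\|b_t\|_{\mathbb E}\le2L\Phi_T\Theta_T\sum_t\gamma_t\le2\kappa\Phi_T\Theta_T\Lambda,\qquad \sum_t\frac{\|r_t\|_{\mathbb E}}{h_t}\le\Theta_T\sqrt V\,\Lambda.$$
Since $U_0=t_0e_0$ and $U_T=h_Te_T$, this proves (6).

On the isotropic instance, $\psi=0$. Then (19) gives $U_T=U_0-\rho^{-1}\sum_t(b_t+\nu_t)$, and $\|\sum_t\nu_t\|_{\mathbb E}^2=\mathcal A_T/(N^2I)$. The reverse triangle inequality proves the lower bound.

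### D. Proof of Lemma 2

Write $\Theta=\Theta_T$ and $\Pi_t=Z+L\max_{s\le t}\|e_s\|_{\mathbb E}$. The retained part of a stochastic gradient at $y$ has root-mean-square norm at most $Z+L\|y-w^*\|_{\mathbb E}$. This bound grows by a factor of at most $1+\eta_tL$ in a local step. Since $I\eta_tL\le1$, it stays below $3\Pi_t$ during round $t$. Hence
$$\Phi_{t+1}\le3\sqrt J\,\Pi_t,\qquad \Pi_{t+1}\le\Big(1+\frac{3\kappa\sqrt J}{h_{t+1}}\Big)\Pi_t.$$
It follows that $\Pi_t\le\Pi_0(h_t/t_0)^{3\kappa\sqrt J}$. In particular, $\Pi_t\le\Pi_0\chi^{6\kappa\sqrt J}$ while $h_t\le t_0\chi^2$.

Now let $t\le T$ satisfy $h_t>t_0\chi^2$, and apply (6) with horizon $t$. We have
$$\frac{\mathcal A_t}{N^2I}\le\Theta tV,\qquad \sqrt V\le\Pi_{t-1},\qquad \ln\frac{h_t}{t_0}\le\sqrt{\frac{h_t}{t_0}}.$$
Therefore
$$L\|e_t\|_{\mathbb E}\le L\|e_0\|+\Pi_{t-1}\Big(\kappa\sqrt{\frac\Theta{h_t}}+\frac{7\kappa^2\sqrt J\,\Theta}{\sqrt{h_tt_0}}\Big).$$
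By the definition of $\chi$, each term in the parentheses is at most $\frac14$. Thus $\Pi_t\le\max\{\Pi_{t-1},\ \Pi_0+\frac12\Pi_{t-1}\}$. By induction, $\Pi_t\le2\Pi_0\chi^{6\kappa\sqrt J}$ for all $t\le T$, and (7) follows.

### E. Proof of Theorem 3

For the greedy policy, put $x_t=z_t$ and define $a_{i,t}$ and $\mu_{i,t}$ as in Algorithm 1. For both policies, $x_t$ is determined by the channel sequence, and $z_t$ is independent of earlier draws. Hence (2) gives $\mathbb E\tau_{i,t}=\mu_{i,t}$.

*Step 1: One round.* Let $\theta=1$ for the greedy policy and $\theta=\frac12$ for the balanced policy. We claim that every $z^*\in\mathcal Z_t$ satisfies
$$\sum_i\sigma_i^2z_i^*\mu_{i,t}^2\le\theta\sum_i\sigma_i^2\big(a_{i,t}^2-\mu_{i,t}^2\big).\tag{20}$$
We omit the index $t$ and note that $0\le\mu_i\le a_i$. For the greedy policy, (9) gives
$$\sum_i\sigma_i^2z_i^*\mu_i^2\le\sum_i\sigma_i^2z_i^*a_i^2\le\sum_i\sigma_i^2x_ia_i^2=\sum_i\sigma_i^2(a_i^2-\mu_i^2).$$
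For the balanced policy, first-order optimality in (10) reads $\sum_i\sigma_i^2a_i\mu_i(z_i^*-x_i)\le0$. Since $a_ix_i=a_i-\mu_i$,
$$\sum_i\sigma_i^2z_i^*\mu_i^2\le\sum_i\sigma_i^2z_i^*a_i\mu_i\le\sum_i\sigma_i^2\mu_i(a_i-\mu_i)\le\frac12\sum_i\sigma_i^2(a_i^2-\mu_i^2).$$

*Step 2: One item.* From $a_{i,t}=\mu_{i,t-1}+1$ and $\mu_{i,t}\le a_{i,t}$, we obtain
$$\sum_{t=u+1}^{v}\big(a_{i,t}^2-\mu_{i,t}^2\big)=\mu_{i,u}^2-\mu_{i,v}^2+\sum_{t=u}^{v-1}(2\mu_{i,t}+1),\tag{21}$$
$$\sum_{t=s}^{s+\ell-1}(2\mu_{i,t}+1)\le2\ell\mu_{i,s}+\ell^2.\tag{22}$$

*Step 3: Proof of (11).* Let the schedule $z^*$ attain $\mathcal A_T^*$, and put
$$X=\mathbb E\mathcal A_T=\sum_i\sigma_i^2\sum_{t=0}^{T-1}(2\mu_{i,t}+1),\qquad Y=\sum_{t=1}^{T-1}\sum_i\sigma_i^2z_{i,t}^*\mu_{i,t}^2.$$
Summing (20), and applying (21) with $u=0$ and $v=T-1$, gives $Y\le\theta X$.

Next apply (22) to every gap of $z^*$, recalling that $\mu_{i,0}=0$. The Cauchy–Schwarz inequality gives
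$$X\le2\sqrt{Y\mathcal A_T^*}+\mathcal A_T^*\le2\sqrt{\theta X\mathcal A_T^*}+\mathcal A_T^*.$$
Hence $X\le(\sqrt\theta+\sqrt{\theta+1})^2\mathcal A_T^*$. The constant is $3+2\sqrt2$ for $\theta=1$ and $2+\sqrt3$ for $\theta=\frac12$.

For Remark 2, the right side of (20) gains the term $\varepsilon\sum_i\sigma_i^2$. Since $X\ge T\sum_i\sigma_i^2$, we then have $Y\le(\frac12+\varepsilon)X$.

*Step 4: Proof of (12).* Rescale the weights so that $\sum_i\sigma_i^2=1$. Put $d=d_T$ and $W_t=\sum_i\sigma_i^2\mu_{i,t}^2$. For $t<d$, the claim follows from $\mu_{i,t}\le t$.

Let $t\ge d$, and suppose that $W_{t-d}\le16d^2$. Take a feasible schedule $z^*$ with gaps at most $d$, and put
$$Y'=\sum_{s=t-d+1}^{t}\sum_i\sigma_i^2z^*_{i,s}\mu_{i,s}^2.$$
This schedule refreshes each item in some round $s$ of the window, and $\mu_{i,t}\le\mu_{i,s}+d$. Minkowski's inequality gives $\sqrt{W_t}\le\sqrt{Y'}+d$. On the other hand, (20)–(22) give
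$$Y'\le\sum_i\sigma_i^2(\mu_{i,t-d}+d)^2-W_t\le25d^2-W_t.$$
If $W_t>16d^2$, then $Y'<9d^2$ and $\sqrt{W_t}<4d$, a contradiction. Induction proves (12).

### F. Proof of Theorem 4

By (12), every item and every $t<T$ satisfy
$$\mathbb E\tau_{i,t}\le B,\qquad B=\frac{4d_T\big(\sum_i\sigma_i^2\big)^{1/2}}{\min_i\sigma_i}.$$
Let $\ell=\lceil2B\rceil$. By Markov's inequality, an item is missed throughout any given $\ell$ consecutive rounds with probability at most $\frac12$. Decisions in different rounds are independent, so for every integer $k\ge1$,
$$\Pr(\Theta_T>k\ell)\le|\mathcal I|\,T\,2^{-k}.$$
For every fixed $p\ge1$, this gives $(\mathbb E\Theta_T^p)^{1/p}=O(d_T\log T)=T^{o(1)}$.

The schedule is independent of the gradient samples, so Section III applies conditionally on it. By Lemma 2, $(\mathbb E\mathcal E_T^2)^{1/2}\le T^{o(1)}$. Taking the root mean square of (6) over the schedule, and using (11), gives
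$$T\|w_T-w^*\|_{\mathbb E}\le\frac{\sqrt{C\mathcal A_T^*}}{\rho N\sqrt I}+T^{o(1)}.$$
Since $\mathcal A_T^*\ge T\sum_i\sigma_i^2$, squaring proves (a).

Part (b) follows from the lower bound in Theorem 2, Lemma 2, and $\mathcal A_T\ge\mathcal A_T^*$. For (c), average (5) over the schedule. Then use (11), the boundedness of $\Phi_T$, and $\mathbb E\mathcal S_T\le\mathbb E\Theta_T^2\le T^{o(1)}$.

### G. Proof of Theorem 5

A *blackout* of a client is a run of rounds in which it cannot be refreshed. A blackout of length $\ell$, entered with staleness $\tau$, contributes at least
$$2\tau\ell+\ell^2\tag{23}$$
to $\mathcal A_T$. In each setting we construct an *episode* of fixed length, with $S$ stages and a large integer time scale $D$. Constants in $O(\cdot)$ may depend on every construction parameter except $D$.

*Setting (a).* Let $N=2^S$, $c=\sqrt2-1$, and $m_s=2^{(s-1)/2}$. Call a client *usable* in a round if its channel lets it meet the deadline. At most one usable client can be refreshed.

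The episode begins with $D$ rounds in which no client is usable. All clients are initially *alive*. Stage $s=1,\dots,S$ has two parts.

1. The alive clients are paired. Each pair receives one round in which only its two members are usable. A member that the scheduler does not refresh stays alive, and the other member retires.
2. The alive clients enter a blackout of $\lceil cm_sD\rceil$ rounds. During it, the retired clients are usable one at a time, in cyclic order.

The episode ends with $N$ rounds in which each client in turn is the only usable one. The scheduler is deterministic, so this sequence can be computed in advance.

The scheduler has not refreshed an alive client since the episode began. As $m_{s+1}=(1+c)m_s$, each of the $N2^{-s}$ alive clients enters blackout $s$ with staleness at least $m_sD$. By (23), this blackout costs at least
$$N2^{-s}(2c+c^2)m_s^2D^2=ND^2/2.$$
The episode thus costs the scheduler at least $SND^2/2$.

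Let $z^\circ$ refresh the surviving member of each pair, and the usable client in every other round that has one. Each of its gaps either has length $O(1)$ or consists of one of the listed blackouts and $O(1)$ further rounds. Its cost per episode is therefore at most
$$ND^2\big(1+Sc^2/2\big)+O(D).$$
As $D\to\infty$ and then $S\to\infty$, the ratio of the two bounds tends to $c^{-2}=3+2\sqrt2$.

*Setting (b).* Fix integers $k,H\ge2$, and put
$$p=1-\frac1k,\qquad q=\sum_{l=1}^{H}\frac{p^{l-1}}k\,p^{2l},\qquad c=q^{-1/2}-1.$$
There is one client for each array of labels $\omega\in\{1,\dots,k\}^{S\times H}$. Clients are organized into groups, and the constraints on different groups do not interact. Retired clients can all be refreshed in every remaining round of the episode.

All clients begin with a blackout of $D$ rounds. They then enter stage 1 as one group, with parameter $m=1$. A group that enters stage $s$ with parameter $m$ holds contests $l=1,\dots,H$ in consecutive rounds. Contest $l$ proceeds as follows.

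1. The scheduler chooses a value in $\{1,\dots,k\}$. It may refresh any of the remaining members whose label $\omega_{s,l}$ has that value, and no other remaining member.
2. An independent uniform *secret* value is drawn. The members whose label equals it leave and form a new group, with parameter $m'=p^lm$.
3. The new group enters a blackout of $\lceil cm'D\rceil$ rounds. It then enters stage $s+1$ with parameter $(1+c)m'$, or retires if $s=S$.

Members that remain after contest $H$ retire, and we set their subsequent parameters to zero. The episode is padded to a fixed length $O(D)$, so that all clients are retired in its last round. This random channel sequence does not depend on the scheduler.

Follow a uniformly random client. In each of its contests, call it *hit* if its label equals the scheduler's value. Given the past, its current label and the secret are independent and uniform, and both are independent of the scheduler's value. Being hit and leaving are therefore independent events, each of probability $1/k$. Extend both indicator sequences by independent draws after retirement. The two sequences are then i.i.d. and independent of each other.

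Condition on the client's leaving pattern, which determines its parameters and its blackout lengths. Its staleness is at least the total length of its blackouts in this episode since its last hit. In a stage that it leaves at contest $l$, it avoids all hits with probability $p^l$, independently of earlier stages. By induction, this total has conditional mean at least $mD$ when the client enters a stage, and at least $m'D$ when it enters the following blackout. By (23), the conditional expected cost of that blackout is at least $(2c+c^2)m'^2D^2$.

The client leaves at contest $l$ with probability $p^{l-1}/k$, so $\mathbb Em'^2=q\,\mathbb Em^2$. Since $(1+c)^2q=1$, we have $\mathbb Em^2=1$ at every stage. The scheduler's expected cost per episode is thus at least
$$NS(2c+c^2)qD^2=NS(1-q)D^2.$$

Let $z^\circ$ refresh the leaving members in every contest, and all retired clients in every round. Each of its gaps either has length $O(1)$ or consists of one blackout and $O(1)$ further rounds. The leaving pattern of a uniformly random client has the same law for every value of the secrets. Hence the cost of $z^\circ$ per episode is always at most
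$$ND^2\big(1+Sc^2q\big)+O(D)=ND^2\big(1+S(1-\sqrt q)^2\big)+O(D).$$
As $D\to\infty$ and then $S\to\infty$, the ratio of the two bounds tends to $(1+\sqrt q)/(1-\sqrt q)$. As $H\to\infty$, $q$ tends to $p^2/(1+p+p^2)$, which tends to $\frac13$ as $k\to\infty$. The ratio can therefore be made arbitrarily close to
$$\frac{\sqrt3+1}{\sqrt3-1}=2+\sqrt3.$$

*Long horizons.* In either setting, fix the parameters so that the ratio for one episode exceeds $C-\varepsilon/2$. Repeat episodes from round 1, with fresh secrets in setting (b). The lower bounds hold for any staleness at the start of an episode, and an incomplete final episode adds only a bounded amount to the cost of $z^\circ$. This proves (16) for large $T$ in setting (a). In setting (b), averaging over the secrets gives a fixed sequence for which (16) holds.

Both $z^\circ$ and any non-idling scheduler refresh every client at the end of each episode. Their gaps are thus at most twice the episode length, which we take as $d$. By Lemma 2, $\mathcal E_T=O(\log T)$ for both. The two-sided estimate of Theorem 2 then converts (16) into the stated ratio of mean-square errors.
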